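\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\eps}{\epsilon}

\title{The Worst-Case Price of Feature Updates\\ in Online Label Shift Adaptation with a Finite Validation Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online label shift method that updates its features at test time must keep refitting its head with one finite labeled set, and the next features may depend on those heads. We determine the worst-case cost of this feedback. Suppose that an arbitrary rule, which cannot read the labeled set, supplies $k$ successive feature extractors, each used for $\tau$ unlabeled samples. The learner has $n$ labels per class, a $d$-dimensional head with a bounded convex Lipschitz loss, and a pretrained model with a well-conditioned confusion matrix. For a fixed number of classes, a known horizon $T=k\tau$ and a known budget $V$ on label drift, the minimax average regret against the best head for the current features and label distribution is
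\[
\frac1{\sqrt n}+\frac1{\sqrt T}+\Big(\frac VT\Big)^{1/3}+\min\Big\{\frac1{\sqrt\tau},\ \frac{\sqrt{k\min(d,n)}}{n}\Big\},
\]
up to a factor $O(\log^3 n)$. The last term is the price of the updates. Learners that consult the stream only through the pretrained model eventually suffer constant worst-case regret, however rare the updates are. We avoid this by self-training with a pseudo-labeler that is audited at random times. Under exact label shift, its average bias on any adaptively chosen sequence of bounded losses or gradients is $O(n^{-1/2}\log^3n)$ plus the error in tracking the label marginals. The first of these terms depends on neither the horizon nor the dimension.
\end{abstract}

\section{Introduction}

In online label shift, a classifier is deployed on an unlabeled stream whose class proportions drift while the classes themselves stay fixed. The first algorithms for this problem keep a pretrained feature extractor frozen, and either reweight the outputs or adjust the last layer \cite{wu21,bai22,baby23}. Wu et al.\ \cite{wu24} showed experimentally that one can gain considerably by also updating the extractor on the stream. Their method, OLS-OFU, takes a self-supervised step at regular intervals and then uses stored labeled data to bring the head in line with the new features.

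This creates a feedback loop. The head is computed from the stored labels. The next extractor can depend on that head, as it does under entropy minimization or pseudo-labeling. The same stored labels are then used to evaluate the new extractor. The analysis in \cite{wu24} sets this loop aside by treating the confusion matrix and the class-wise risks of every updated model as exact. For a frozen model, that idealization hides a single estimation error of order $n^{-1/2}$. For a model that keeps changing, it hides the question of whether the stored labels remain useful at all. Can a finite labeled set support feature updates for an arbitrarily long time? What should follow each update, and how frequent can updates be? The last two are design questions posed in \cite{wu24}.

We answer these questions in the worst case over update rules that do not read the labeled set. Throughout, label shift is exact and the horizon is known. Our results, for a fixed number of classes, are as follows.

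\emph{A finite labeled set can supervise a stream of any length} (Theorem~\ref{thm:label}). We construct a pseudo-labeler whose average bias, on any sequence of bounded losses or gradients, is $O(n^{-1/2}\log^3n)$ plus the error in tracking the class proportions. The models being evaluated may change every round, and they may have been trained on the same pseudo-labels. The first term has no dependence, not even a logarithmic one, on the horizon, the model size or the input space. For convex Lipschitz heads and one update every $\tau$ samples, this gives the regret of a frozen model, up to logarithms of $n$, plus $O(\tau^{-1/2})$ (Theorem~\ref{thm:regret}).

\emph{Retraining on stored labels cannot do this} (Theorem~\ref{thm:lower}). A learner that consults the stream only through the pretrained model has constant worst-case regret after $n^2/\min(d,n)$ updates. This holds for every $\tau$, even if the class proportions are known.

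\emph{The price of feature updates is $\min\{\tau^{-1/2},\sqrt{k\min(d,n)}/n\}$} (Theorem~\ref{thm:minimax}). For convex Lipschitz heads, a well-conditioned pretrained model and a known drift budget, our upper and lower bounds match up to $O(\log^3n)$ for all $n,k,\tau,d$ and $V$. The price is at most the validation error $n^{-1/2}$ exactly when $\tau\ge n$ or $k\min(d,n)\le n$.

\section{Problem Setting \& Related Work}

We write $Pf$ for the mean of $f$ under a distribution $P$, and $Sf$ for its average over a sample $S$. The norm $\|\cdot\|$ is Euclidean, $\Delta^{K-1}$ is the probability simplex, and $\clip$ is projection onto $[-1,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. All maps are assumed measurable.

\textbf{Online label shift.} There are $K\ge2$ classes with unknown conditional distributions $P_1,\dots,P_K$ on $\cX$. Unknown marginals $q_1,\dots,q_T\in\Delta^{K-1}$ are fixed in advance, with variation $V_T=\sum_{t=2}^T\|q_t-q_{t-1}\|_1$. In round $t$, nature independently draws $y_t\sim q_t$ and $x_t\sim P_{y_t}$, and reveals only $x_t$. The learner knows $T$ and holds a validation set of $n\ge2$ independent points from each class. We arrange this set as $n$ \emph{records} $z=(x^1,\dots,x^K)$ drawn from $P=P_1\times\dots\times P_K$.

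\textbf{Online feature updates.} The horizon $T=k\tau$ consists of $k$ blocks of $\tau$ rounds. Before block $j$, an \emph{updater} hands the learner a feature extractor $\phi_j$, which the learner can evaluate anywhere on $\cX$. The updater is an arbitrary randomized rule. It may use all past inputs and all past heads. It may also have any side information about the distributions, such as a pretraining set. It cannot read the validation set.

In round $t$ of block $j$, the learner picks a head $w_t\in\cW$ before seeing $x_t$. As in the analysis of UOGD-OFU and ATLAS-OFU \cite{wu24}, we compare with the best head for the current features and marginal:
\[
R_t(w)=\sum_y q_t(y)\,\E_{x\sim P_y}\,\ell(w;\phi_j(x),y),\qquad
\Reg=\frac1T\,\E\sum_{t=1}^T\Big[R_t(w_t)-\min_{w\in\cW}R_t(w)\Big].
\]

\begin{assumption}\label{as:head}
$\cW$ is a closed convex subset of the unit ball of $\R^d$ that contains $0$. The loss $\ell$ takes values in $[0,2]$, is convex in $w$, and has a subgradient $\nabla\ell$ of norm at most $1$ at every point.
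\end{assumption}
After rescaling, this covers bounded linear heads on bounded features with the hinge or cross-entropy loss. It places no restriction on the complexity of $\phi_j$.

\textbf{Tracking the marginals.} A \emph{tracker} computes $\hat q_t\in\Delta^{K-1}$ from $x_1,\dots,x_{t-1}$ and side data independent of the validation records and the stream. Its error is $\cE=\frac1T\sum_t\E\|\hat q_t-q_t\|_1$. Our first two theorems hold for any tracker. To obtain explicit rates we use the usual condition for black-box shift estimation \cite{lipton18}.

\begin{assumption}\label{as:conf}
The learner has a fixed model $f_0:\cX\to\Delta^{K-1}$ whose unknown confusion matrix $\bC=(P_1f_0,\dots,P_Kf_0)$ has smallest singular value at least $\sigma>0$.
\end{assumption}

\textbf{Known guarantees.} With frozen features and exact source quantities, the optimal dynamic regret is of order $T^{-1/2}+(V_T/T)^{1/3}$ \cite{bai22,baby23}. Reeve \cite{reeve24} treats the problem by adaptive estimation. Wu et al.\ \cite{wu24} extend the frozen-feature bounds to updated features, still with exact source quantities. Their bound against the best head replaces $V_T$ by a variation that includes the movement of the features. That variation can be of order $k$, in which case it contributes $\tau^{-1/3}$.

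\textbf{Reusing a holdout.} Adaptive data analysis studies feedback of the kind described above \cite{dwork15,bassily16}. Without structure, $n$ samples support only about $n^2$ adaptive queries \cite{hu14,su15}. On a finite domain, private multiplicative weights \cite{hr10} gives error of order $n^{-1/3}$, with factors that grow with the domain size and the number of queries \cite{bassily16,lt24}. These guarantees all become vacuous as the number of updates grows. Appendix~\ref{app:related} discusses further work and the sources of our techniques.

\section{Method}

Our method, \emph{audited self-training} (AST), fits the head on the stream. It uses the validation set only to decide when the pseudo-labels need correction.

\subsection{Three Design Principles}

\textbf{Principle 1: spend the labels on an object that does not move.} The best head changes with every extractor and every marginal. The posterior of the class under a uniform prior never changes. We therefore maintain a model $\eta(y\mid x)$ of this posterior, and reweight it by $\hat q_t$ to produce pseudo-labels. We cannot hope to learn the posterior accurately. However, each time the pseudo-labels are shown to have bias $\alpha$ on some function, under any marginal, we can lower the cross-entropy of $\eta$ by order $\alpha^2$. So the total number of corrections is bounded independently of $T$.

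\textbf{Principle 2: audit at random times and in random directions.} Regret is an average over rounds, so a bias that appears in very few rounds is harmless. A bias that appears often is found by $\mathrm{poly}(n)$ random audits. Likewise, a random projection detects a biased gradient in any dimension.

\textbf{Principle 3: pay only for corrections, and remove the resulting overfitting.} A standard reusable holdout needs about $\sqrt M/\alpha^2$ records to raise $M$ alarms at accuracy $\alpha$ \cite{dwork15,bassily16}. With $M\approx\alpha^{-2}$ this gives $\alpha\approx n^{-1/3}$. The following tool reaches $n^{-1/2}$. It splits the records into folds and lets each fold correct the overfitting of the previous one.

\begin{proposition}[Validator]\label{prop:val}
There is an absolute constant $C_0$ with the following property. Let $Q\ge1$ and $M\ge0$ be integers, let $\alpha\in(0,1]$, and put $\Lambda=100\log(nQ)$ and $s=C_0\Lambda^2\sqrt Q/n$. Suppose that
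\begin{equation}\label{eq:cond}
n\alpha^2\ge C_0\Lambda^5,\qquad n\alpha\ge C_0\Lambda^4\sqrt M .
\end{equation}
There is a mechanism that holds $n$ independent records from any distribution $P$ and receives up to $Q$ queries $h$ with values in $[-1,1]$. The queries may depend on $P$, on earlier replies and on independent randomness. For each query the mechanism computes a hidden number $\hat h\in[-2,2]$ and gives, as requested, one of two replies:
\begin{itemize}
\item the number $\hat h+\zeta$, where $\zeta\sim N(0,s^2)$ is fresh noise;
\item a bit indicating an alarm, with at most $M$ alarms in total.
\end{itemize}
With probability at least $1-1/n$, all of the following hold. Every query has $|\hat h-Ph|\le\alpha/4$. Every alarm has $Ph\ge\alpha/4$. Every bit query with $Ph\ge\alpha$ raises an alarm, unless $M$ alarms have already been raised.
\end{proposition}
The construction and proof are in Appendix~\ref{app:val}.

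\subsection{Online Label Shift Adaptation with Audited Self-Training}

For a large absolute constant $C_1$, set
\begin{gather*}
\alpha=\frac{C_1K^{1/4}\log^{5/2}n}{\sqrt n},\qquad M=\Big\lfloor\frac{64K\log K}{\alpha^2}\Big\rfloor+1,\qquad r=\sqrt{2\log n},\\
A=nM,\qquad J=\lceil4\log(2n^2A)\rceil,\qquad Q=2nAJ.
\end{gather*}
None of these depends on $T$ or $d$. Algorithm~\ref{alg} uses one validator with parameters $(Q,M,\alpha)$, and stops auditing if it has used all $Q$ queries. If $\alpha>1$, our bounds are trivial and it never audits.

\begin{algorithm}[t]
\caption{Audited self-training (AST).}\label{alg}
\begin{algorithmic}
\STATE \textbf{Require:} a tracker and a validator holding the $n$ records. Initialize $\eta(y\mid x)=1/K$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Input:} the extractor $\phi_j$, the estimate $\hat q_t$ and the head $w_t$. Put $F_t(x,y)=\nabla\ell(w_t;\phi_j(x),y)$.
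\STATE 1. With probability $\pi=\min(1,A/T)$, select this round. If it is selected, audit $F_t$ repeatedly, correcting $\eta$ after each alarm, until $J$ consecutive audits raise no alarm.
\STATE 2. Let $p_t$ be given by \eqref{eq:pseudo} with the resulting $\eta$, and put $\bar F_t(x)=\sum_yp_t(y\mid x)F_t(x,y)$.
\STATE 3. Observe $x_t$, and pass the gradient $\bar F_t(x_t)$ to the online learner to obtain $w_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{(1) Pseudo-labeling.} In round $t$, the current $\eta$ defines the soft labels
\begin{equation}\label{eq:pseudo}
p(y\mid x)=\frac{\hat q_t(y)\,\eta(y\mid x)}{\sum_{y'}\hat q_t(y')\,\eta(y'\mid x)} .
\end{equation}

\textbf{(2) Auditing.} An audit draws a standard Gaussian vector $\xi$ and forms
\begin{equation}\label{eq:audit}
f(x,y)=\clip\Big(\frac{\langle\xi,F_t(x,y)\rangle}{r}\Big),\qquad
g(x,y)=\frac{\hat q_t(y)}2\Big(f(x,y)-\sum_{y'}p(y'\mid x)f(x,y')\Big).
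\end{equation}
It submits $h(z)=\sum_yg(x^y,y)\in[-1,1]$ as a bit query. After an alarm it makes the correction
\begin{equation}\label{eq:update}
\eta(y\mid x)\leftarrow\eta(y\mid x)\big(1+\tfrac\alpha8\,g(x,y)\big).
\end{equation}
By \eqref{eq:pseudo}, $\sum_y\eta(y\mid x)g(x,y)=0$. Hence $\eta(\cdot\mid x)$ remains a strictly positive probability vector. The function $\eta$ is stored as its list of at most $M$ corrections.

\textbf{(3) Learning the head.} We use the deterministic algorithm Ader of Zhang, Lu and Zhou \cite{zlz18}. Given any vectors $g_t$ of norm at most $1$, it guarantees for all $u_1,\dots,u_T\in\cW$ that
\begin{equation}\label{eq:ader}
\sum_{t=1}^T\langle g_t,w_t-u_t\rangle\le C\sqrt{T\Big(1+\sum_{t=2}^T\|u_t-u_{t-1}\|\Big)} .
\end{equation}

\subsection{Performance Guarantee}

The first guarantee concerns Steps 1 and 2 alone. It requires neither convexity nor a block structure.

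\begin{theorem}[Pseudo-labels that stay valid]\label{thm:label}
Run Steps 1 and 2 with any tracker and any functions $F_t$ from $\cX\times[K]$ to a Euclidean unit ball of any dimension. Each $F_t$ is chosen before Step 1 of round $t$. It may depend on the distributions, past inputs, past versions of $\eta$ and independent randomness, but not otherwise on the validation set. Let
\[
B_t=\sum_yq_t(y)\,\E_{x\sim P_y}\big[F_t(x,y)-\bar F_t(x)\big]
\]
be the bias caused by replacing true labels with pseudo-labels. Then, for every horizon $T$,
\[
\frac1T\,\E\sum_{t=1}^T\|B_t\|\le\frac{CK^{1/4}\log^3n}{\sqrt n}+2\cE .
\]
\end{theorem}

\textbf{What does this say about self-training?} Take $F_t$ to be the $0$-$1$ loss of the current classifier. Then its pseudo-labeled error tracks its true error on average, even if the whole network was trained on those pseudo-labels. Taking $F_t$ to be a bounded gradient gives the same conclusion for the training signal. In this sense confirmation bias does not accumulate.

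\begin{theorem}[Regret of AST]\label{thm:regret}
Under Assumption~\ref{as:head}, for any tracker and any updater, including one that sees $\eta$, AST satisfies
\[
\Reg\le C\Big(\frac{K^{1/4}\log^3n}{\sqrt n}+\frac1{\sqrt\tau}+\Big(\frac{V_T}T\Big)^{1/3}+\cE\Big).
\]
Apart from the tracker, the algorithm does not use $V_T$.
\end{theorem}

\textbf{How does this compare with OLS-OFU?} The comparator is that of UOGD-OFU and ATLAS-OFU, so any improvement in the features is inherited. Exact source quantities are replaced by $n$ labels per class, and the worst-case effect of feature movement falls from $\tau^{-1/3}$ to $\tau^{-1/2}$. Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{The Minimax Price of Feature Updates}

Call a learner \emph{stream-blind} if its heads depend on the stream only through the outputs $f_0(x_t)$ and the extractors it is handed. It may be told the true marginals. An example is any procedure that refits the head on the stored labels and reweights it by $q_t$, with or without regularization or added noise. Put
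\[
\mu=\frac{\sqrt{k\min(d,n)}}{n}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n,k,\tau,d$ and every learner, there is an instance on which $\Reg\ge c\min\{\tau^{-1/2},\mu\}$. For every stream-blind learner, there is an instance on which $\Reg\ge c\min\{1,\mu\}$. These instances have two classes, constant uniform marginals, $\sigma=1$, and a linear head with the hinge loss.
\end{theorem}

Let $\mathfrak R$ be the infimum over learners of the supremum of $\Reg$ over all instances and updaters that satisfy Assumptions~\ref{as:head} and~\ref{as:conf} and $V_T\le V$. The learner knows $k,\tau,V,\cW,\ell$ and $f_0$. Its only labeled data are the $n$ records, which must also serve for tracking.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Fix $K\ge2$ and $\sigma\in(0,1/2]$. For all $n\ge2$, all $k,\tau,d\ge1$ and all $V\in[0,2T]$,
\[
c\,\Psi\le\mathfrak R\le C_{K,\sigma}\,\Psi\log^3n,\qquad
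\Psi=\frac1{\sqrt n}+\frac1{\sqrt T}+\Big(\frac VT\Big)^{1/3}+\min\Big\{\frac1{\sqrt\tau},\ \mu\Big\},
\]
where $C_{K,\sigma}$ depends only on $K$ and $\sigma$. The first three terms are unavoidable even with frozen features.
\end{theorem}

\textbf{What should follow an update?} The last term reflects three strategies. Giving each extractor its own share of the labels costs $\sqrt{k/n}$. Refitting on all labels through the validator costs $\sqrt{dk}/n$. Audited self-training costs $\tau^{-1/2}$. Theorem~\ref{thm:minimax} shows that the best of the three is optimal up to logarithms. Only the third survives as $k\to\infty$.

\textbf{How often can the features be updated?} In a long deployment the price is $\tau^{-1/2}$. It falls to the validation error once each extractor serves about as many unlabeled samples as there are labels per class. This gives a worst-case statistical reason for the batch accumulation used in \cite{wu24}. Theorems~\ref{thm:lower} and~\ref{thm:minimax} are proved in Appendices~\ref{app:lower} and~\ref{app:minimax}.

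\section{Conclusion and Future Work}

For convex Lipschitz heads and a fixed number of classes, we determined the worst-case cost of feature updates under online label shift up to logarithms of the validation size. Refitting on stored labels has a finite worst-case lifetime. Using the same labels to audit a pseudo-labeler works for any known horizon.

\textbf{Limitations and future work.} Our results bound the cost of updates and do not assert that a given self-supervised loss improves the features. The lower bound uses an adversarial updater that knows the distribution, and it applies to learners that deploy a head on the current features. Particular updaters may be much cheaper. AST stores up to $M$ model snapshots and has large constants, and we have not tested it experimentally. The sharp dependence on $K$, unknown horizons, and generalized label shift remain open.

\appendix

\section{Further Related Work}\label{app:related}

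\textbf{Audited predictors.} Correcting a predictor whenever a test exposes a bias is the method of multicalibration and outcome indistinguishability \cite{hkrr18,oi21}, and \cite{hkrr18} already protects the audit sample by differential privacy. Ghazi et al.\ \cite{ghazi24} run private multiplicative weights on the labels of a dataset and obtain dimension-free error for empirical vector queries. Huh \cite{huh26} answers adaptive population queries under density assumptions. The bounds in these last two papers grow with the number of queries. Our correction \eqref{eq:update} is designed so that one potential serves all label marginals. Random auditing comes from label-efficient prediction \cite{cls05}. Private everlasting prediction \cite{naor23} also extends the life of a labeled set with an unlabeled stream, for a fixed concept class in the realizable setting. Zhou et al.\ \cite{zhou26} study the learnability of test-time adaptation through recovery after shifts.

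\textbf{Accuracy of adaptive queries.} Mechanisms that are accurate on both the sample and the population need about $\sqrt Q/\alpha^2$ samples \cite{nissim18,lt24}. Our validator is only required to be accurate on the population. Gribelyuk et al.\ \cite{grib26} study whether about $\sqrt Q/\alpha+\alpha^{-2}$ samples suffice in that case. Proposition~\ref{prop:val} implies a bound of this form, for which we claim no priority. We prove it in full because we need its alarm version and its explicit noise term. Lemma~\ref{lem:priv} is a sparse-vector argument in the style of \cite{hr10,cl23}. Lemma~\ref{lem:transfer} is a multiplicative form of the known transfer theorems \cite{bassily16,fs17}. Convex optimization through statistical queries follows \cite{fgv17}.

\textbf{Fingerprinting.} The masking and retirement of identities in Appendix~\ref{app:lower} come from \cite{hu14,su15}, and scores for linear losses appear in \cite{attias24}. Our argument must also handle a learner that receives fresh samples after every update, and it must release $d$ coordinates at a time. These two features produce the terms $\tau^{-1/2}$ and $\min(d,n)$.

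\section{Proof of Proposition~\ref{prop:val}}\label{app:val}

\subsection{The Mechanism}

Put $a=\alpha/\Lambda$, $\delta=e^{-\Lambda}$ and $\eps_l=2^{-l}/30$. Since $\Lambda\ge69$, we have $\eps_0>2a$. Let $L\ge1$ be the integer with $a<\eps_L\le2a$. By \eqref{eq:cond}, $a^{-2}\le n$, so $L\le\log_2n\le\Lambda/69$. Form disjoint folds $S_0,\dots,S_L$, each with $m=\lfloor n/(L+1)\rfloor\ge n/\Lambda$ records. Then
\begin{equation}\label{eq:m}
ma^2\ge C_0\Lambda^2,\qquad ma\ge C_0\Lambda^2\sqrt M,\qquad ms\ge C_0\Lambda\sqrt Q .
\end{equation}

To \emph{check} a number $v$ means to draw a bit with log-odds $\Lambda(v-2a)/a$. The check \emph{fires} if the bit is $1$. It is \emph{wrong} if it fires with $v\le a$ or fails to fire with $v\ge3a$. Each check is wrong with conditional probability at most $\delta$.

Level $l\in\{1,\dots,L\}$ keeps a real function $u_l$ on the record space, initially zero, and has a budget $M_l=\lceil100\eps_l^2/a^2\rceil$. Given a query $h$, each level checks
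\begin{equation}\label{eq:check}
S_lg-S_{l-1}g-S_0(u_lg)
\end{equation}
for $g=h$ and then for $g=-h$. When a check fires, the level replaces $u_l$ by the pointwise projection of $u_l+ag$ onto $[-10\eps_l,10\eps_l]$ and starts the pair again. It finishes when neither check fires. Once all levels have finished, set
\[
\hat h=S_0\Big[\Big(1+\sum_{l=1}^Lu_l\Big)h\Big]\in[-2,2].
\]
A numerical reply is $\hat h+\zeta$. A bit reply is the outcome of checking $\hat h-\alpha/2$, except that after $M$ alarms it is $0$ and no check is made. If level $l$ fires for the $M_l$-th time, the mechanism \emph{halts}. From then on it ignores the data, uses $\hat h=0$ and raises no alarms.

The \emph{transcript} consists of the querying party's randomness, the outcomes of all checks and all numerical replies. It determines all queries and all versions of every $u_l$. The number of checks is at most $2QL+2\sum_lM_l+Q\le5Qn$.

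\subsection{Stability and Generalization}

\begin{lemma}\label{lem:priv}
For $0\le l\le L$, the transcript is $(\eps_l,\delta)$-differentially private in $S_l$. That is, if two datasets differ in one record of $S_l$, then $\Pr(E)\le e^{\eps_l}\Pr'(E)+\delta$ for every set $E$ of transcripts.
\end{lemma}
\begin{proof}
Given the transcript so far, the changed record moves each checked number, and $\hat h$, by at most $4/m$. So it moves each log-odds by at most $\gamma=4\Lambda/(ma)$.

If $l\ge1$, the record affects only checks at levels $l$ and $l+1$. These fire at most $N$ times in total, where $N\ge1$ and $\sqrt N\le12\eps_l/a$. If $l=0$, it may affect every check, and we can take $\sqrt N\le\sqrt M+12\eps_0/a$. Only in this case does it affect the numerical replies. Put $\lambda=2\Lambda/\eps_l\ge1$. For large $C_0$, \eqref{eq:m} gives $\lambda\gamma\sqrt N\le1/4$. When $l=0$ it also gives $\lambda\sqrt Q\cdot4/(ms)\le1/4$.

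Consider an affected check with outcome $b\in\{0,1\}$. Let $p$ be its firing probability on the first dataset, and let its log-odds on the second be larger by $x$, where $|x|\le\gamma$. The log-likelihood ratio is $D=-xb+\log(1-p+pe^x)$. With $\theta=2\lambda^2\gamma^2$,
\[
\E e^{\lambda D-\theta b}=(1-p+pe^x)^\lambda(1-p+pe^{-\lambda x-\theta})
\le\exp\Big(p\big[\lambda(e^x-1)+e^{-\lambda x-\theta}-1\big]\Big).
\]
We have $|\lambda x+\theta|\le\frac32\lambda\gamma\le\frac38$, and $e^v\le1+v+0.6v^2$ for $|v|\le\frac38$. So the square bracket is at most $(0.6+1.35-2)\lambda^2\gamma^2\le0$.

A Gaussian reply whose mean moves by $x$ has $\E e^{\lambda D}=e^{\lambda(\lambda+1)x^2/(2s^2)}\le e^{\lambda^2x^2/s^2}$. Multiplying these conditional bounds along the transcript shows that the total log-likelihood ratio $D_{\rm tot}$ satisfies $\E e^{\lambda D_{\rm tot}}\le e^{\theta N+1/16}\le e$. Markov's inequality gives $\Pr(D_{\rm tot}>\eps_l)\le e^{1-2\Lambda}\le\delta$, which implies the claim.
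\end{proof}

\begin{lemma}\label{lem:transfer}
Let $G$ be a function on records that is determined by the transcript, with $|G|\le b$ for a fixed number $b>0$. For each $l$, with probability at least $1-16m\delta$,
\[
|S_lG-PG|\le3\eps_l\,P|G|+ab/100 .
\]
\end{lemma}
\begin{proof}
Write $\eps=\eps_l$ and $S_l=(z_1,\dots,z_m)$. First let $H$ be determined by the transcript and take values in $[0,1]$. The function $\psi(x)=\min(1,e^{\eps x-\Lambda})$ is nondecreasing and satisfies $\psi(x+1)\le e^\eps\psi(x)$. Put $X=\sum_i(H(z_i)-e^{2\eps}PH)$ and $X_i=X-H(z_i)\in[X-1,X]$. Then $X_i$ is a function of $H$ and the records other than $z_i$, and
\[
\E[\psi(X)H(z_i)]\le e^\eps\,\E[\psi(X_i)H(z_i)]
\le e^{2\eps}\,\E[\psi(X_i)PH]+3\delta
\le e^{2\eps}\,\E[\psi(X)PH]+3\delta .
\]
For the middle step, use Lemma~\ref{lem:priv} to replace $z_i$ by an independent copy in the input of the mechanism, and then integrate out $z_i$. Summing over $i$ gives $\E[X\psi(X)]\le3m\delta$. Since
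\[
x\psi(x)\ge(\Lambda/\eps)\mathbf 1\{x\ge\Lambda/\eps\}-\delta/\eps\qquad\text{for all }x,
\]
we get $\Pr(X\ge\Lambda/\eps)\le4m\delta$.

For the other tail, put $X=\sum_i(e^{-2\eps}PH-H(z_i))$ and $X_i=X+H(z_i)\in[X,X+1]$. The same replacement gives
\[
\E[\psi(X)PH]\le\E[\psi(X_i)PH]\le e^\eps\,\E[\psi(X_i)H(z_i)]+\delta\le e^{2\eps}\,\E[\psi(X)H(z_i)]+\delta,
\]
and again $\Pr(X\ge\Lambda/\eps)\le4m\delta$. Thus $|S_lH-PH|\le3\eps PH+\Lambda/(\eps m)$ with probability at least $1-8m\delta$. Apply this to the positive and negative parts of $G/b$. Finally, $2\Lambda/(\eps m)\le2\Lambda/(am)\le a/100$ by \eqref{eq:m}.
\end{proof}

\subsection{Accuracy}

\textbf{The mechanism does not halt.} Suppose that level $l$ fires $N=M_l$ times. Let $g_1,\dots,g_N$ be the signed queries at those times, and let $u^{(i)}$ be the function $u_l$ just before the $i$-th firing. Define
\[
G=\sum_{i=1}^Ng_i,\qquad H=\sum_{i=1}^Nu^{(i)}g_i+\frac{aN}2 .
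\]
If the level fires fewer than $M_l$ times, set $G=H=0$. Both functions are determined by the transcript and are bounded by $N$ in absolute value.

We work on the event that no check is wrong and that Lemma~\ref{lem:transfer} holds in the following cases: for each level $l$, for $G$ on $S_l$ and $S_{l-1}$ and for $H$ on $S_0$; and for each query on $S_L$. Its complement has probability at most $(5Qn+16n(3L+Q))\delta\le1/n$.

At any record and for any number $|v|\le10\eps_l$, the projection step gives
\[
(u^{(i+1)}-v)^2\le(u^{(i)}-v)^2+2ag_i(u^{(i)}-v)+a^2.
\]
Summing from $u^{(1)}=0$ yields $H\ge vG-v^2/(2a)$. Hence, pointwise,
\begin{equation}\label{eq:H}
H\ge0,\qquad H\ge10\eps_l|G|-50\eps_l^2/a .
\end{equation}
At each firing, the number \eqref{eq:check} exceeds $a$. Sum over the firings, and use $\eps_{l-1}=2\eps_l$ and $3\eps_0=0.1$:
\[
\frac{aN}2\le S_lG-S_{l-1}G-S_0H\le9\eps_lP|G|-0.9\,PH+0.03\,aN\le\frac{45\eps_l^2}a+0.03\,aN .
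\]
The last step is \eqref{eq:H}. So $N<96\eps_l^2/a^2<M_l$, a contradiction.

\textbf{The replies are correct.} When a level finishes with $h$, we have $|S_lh-S_{l-1}h-S_0(u_lh)|\le3a$. Summing over the levels gives $|\hat h-S_Lh|\le3La$. Lemma~\ref{lem:transfer} and $\eps_L\le2a$ give $|S_Lh-Ph|\le7a$. Therefore $|\hat h-Ph|\le(3L+7)a\le\alpha/4$. An alarm implies $\hat h>\alpha/2$, so $Ph\ge\alpha/4$. If $Ph\ge\alpha$, then $\hat h-\alpha/2\ge\alpha/4\ge3a$, so the check fires whenever it is made. \qed

\section{Proofs for Audited Self-Training}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:label}}

Since $\|B_t\|\le2$, we may assume $\alpha\le1$. Then $K\le n^2$ and $\alpha^{-2}\le n$. So $Q\le n^C$ and $\Lambda\le C\log n$, with constants that do not depend on $C_1$. Hence \eqref{eq:cond} holds when $C_1$ is large. Everything outside the validator depends on the records only through its replies, so Proposition~\ref{prop:val} applies.

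\textbf{Step 1: there are fewer than $M$ corrections.} Let
\[
\Phi(\eta)=\sum_y\E_{x\sim P_y}\log\frac1{\eta(y\mid x)}\ge0 .
\]
Initially $\Phi=K\log K$. In \eqref{eq:audit} we have $|g(x,y)|\le\hat q_t(y)$, so $\sum_yP_y\,g(\cdot,y)^2\le1$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, the correction \eqref{eq:update} lowers $\Phi$ by at least $\frac\alpha8Ph-\frac{\alpha^2}{64}$. On the event of Proposition~\ref{prop:val}, this is at least $\alpha^2/64$. So on that event fewer than $M$ alarms occur, and every audit with $Ph\ge\alpha$ raises one.

\textbf{Step 2: an audit detects a large bias.} Given the current $F_t$, $\hat q_t$ and $\eta$, put
\[
\beta=\frac12\sum_y\hat q_t(y)\,\E_{x\sim P_y}\Big[F_t(x,y)-\sum_{y'}p(y'\mid x)F_t(x,y')\Big].
\]
Then $\|\beta\|\le1$. Call the state \emph{bad} if $\|\beta\|>4r\alpha$. For a standard normal variable $Z$, shifting the density by $r$ gives
\begin{equation}\label{eq:tail}
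\E(|Z|-r)_+^i\le e^{-r^2/2}\,\E|Z|^i\le1/n\qquad(i=1,2).
\end{equation}
Without clipping, $Ph$ would equal $\langle\xi,\beta\rangle/r$. The map $f\mapsto Ph$ is an integral against a signed measure of total mass at most $1$ that does not depend on $\xi$. So \eqref{eq:tail} gives $\E_\xi|Ph-\langle\xi,\beta\rangle/r|\le1/n$. In a bad state it follows that
\[
\Pr\nolimits_\xi(Ph\ge\alpha)\ge\Pr(Z\ge1/2)-\frac1{n\alpha}\ge\frac14 .
\]

\textbf{Step 3: few rounds are bad.} A \emph{run} is a sequence of audits within one round that ends at the first alarm or after $J$ audits. The state is constant during a run, and we may draw its $J$ Gaussian vectors when it starts. Let $N$ be the number of selected rounds. Let $\cG$ be the event that
\begin{itemize}
\item the conclusions of Proposition~\ref{prop:val} hold;
\item $N\le nA$; and
\item each of the first $2nA$ runs that starts in a bad state has a vector with $Ph\ge\alpha$.
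\end{itemize}
Each condition fails with probability at most $1/n$. For the second, use $\E N\le A$. For the third, use $2nA(3/4)^J\le1/n$.

On $\cG$ there are at most $N+M\le2nA$ runs, so the limit of $Q$ queries never cuts a run short. Every run in a bad state ends with an alarm. Consequently every selected round ends in a state that is not bad, and fewer than $M$ selected rounds begin in a bad state.

If $\pi=1$, no round ends in a bad state on $\cG$. Otherwise $\pi T=A$. Let $N_{\rm bad}$ count the rounds that begin in a bad state. The selection coin of a round is independent of its initial state, so
\[
\pi\,\E N_{\rm bad}\le M+\E[N\mathbf 1_{\cG^c}]\le M+\sqrt{(A^2+A)\cdot3/n}.
\]
Thus $\E N_{\rm bad}/T\le1/n+\sqrt{6/n}$. On $\cG$, a round can end in a bad state only if it began in one. In both cases, the expected fraction of rounds that end in a bad state is at most $C/\sqrt n$.

Let $\beta_t$ be the value of $\beta$ after the audits of round $t$. Then $\|B_t\|\le2\|\beta_t\|+2\|\hat q_t-q_t\|_1$. Averaging gives the bound $8r\alpha+C/\sqrt n+2\cE$, as required. \qed

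\subsection{Proof of Theorem~\ref{thm:regret}}

For $V\in[0,2T]$, let $D(V)=\min\{T,\lceil(T/V)^{2/3}\rceil\}$, with $D(0)=T$. Then $D=D(V)$ satisfies
\begin{equation}\label{eq:D}
c\big(T^{-1/2}+(V/T)^{1/3}\big)\le D^{-1/2}\le T^{-1/2}+(V/T)^{1/3},\qquad DV/T\le3(V/T)^{1/3}.
\end{equation}
Take $D=D(V_T)$. Cut the blocks into pieces of length at most $D$, with at most $k+T/D$ pieces in total. Let $u_t$ minimize the risk of the first round in the piece containing $t$. For fixed features, changing the marginal from $q$ to $q'$ changes every risk by at most $\|q-q'\|_1$. Hence
\[
\sum_t\Big[R_t(u_t)-\min_wR_t(w)\Big]\le2DV_T .
\]
The objects $w_t$, $u_t$ and $\bar F_t$ are determined before $x_t$ is drawn. Conditionally on everything up to that moment, the mean of $\bar F_t(x_t)+B_t$ is a subgradient of $R_t$ at $w_t$. By convexity and \eqref{eq:ader},
\begin{align*}
\E\sum_t[R_t(w_t)-R_t(u_t)]&\le\E\sum_t\langle\bar F_t(x_t),w_t-u_t\rangle+2\,\E\sum_t\|B_t\|\\
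&\le C\sqrt{T(k+T/D)}+2\,\E\sum_t\|B_t\| .
\end{align*}
Divide by $T$, and apply Theorem~\ref{thm:label}, \eqref{eq:D} and $T\ge\tau$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{The instance.} The labels are $\pm1$ with equal probability, and $\cW$ is the unit ball. Features have norm at most $1$, so the hinge loss equals $1-y\langle w,\phi(x)\rangle$. Fix $b\in(0,1/2]$ and a large integer $N$.

Each \emph{identity} $i\in[N]$ has a key $\kappa_i=(\kappa_{i1},\dots,\kappa_{ik})$, where the $\kappa_{ij}$ are independent and uniform in $\{\pm1\}^d$. Let $P_y$ be the law of $x=(y,i,\kappa_i)$ for a uniform $i$. The model $f_0$ reads the first coordinate, so $\sigma=1$. It suffices to bound the regret averaged over the keys. Let $S$ be the set of identities in the validation set, so that $|S|\le2n$.

\textbf{The updater.} It keeps a set $\cA_j$ of retired identities, with $\cA_1=\emptyset$. Before block $j$ it draws $\nu_j$ uniformly from $[-b,b]^d$. Given $\nu_j$, it draws vectors $v_{ij}\in\{\pm1\}^d$ for $i\in[N]$, with mean $\nu_j$ and with all coordinates independent. Writing $\odot$ for the coordinatewise product, it publishes
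\[
\phi_j(y,i,\kappa')=\frac{y}{\sqrt d}\;\theta_{ij}\odot\kappa'_j,\qquad\text{where }\ \theta_{ij}=\mathbf 1\{i\notin\cA_j\}\,v_{ij}\odot\kappa_{ij}.
\]
On the support of the data, $y\phi_j(x)=\mathbf 1\{i\notin\cA_j\}\,v_{ij}/\sqrt d$.

Let $\bar w_j$ be the average head in block $j$. After the block, the updater computes the scores
\[
Z_{ij}=\mathbf 1\{i\notin\cA_j\}\sum_{e=1}^d\bar w_j[e]\,\omega(\nu_j[e])\,\big(v_{ij}[e]-\nu_j[e]\big),\qquad
\omega(u)=\frac{1-u^2/b^2}{1-u^2}\in[0,1].
\]
It then permanently retires every identity that has appeared in the stream or has $\sum_{j'\le j}Z_{ij'}>4\sqrt k$. It never uses the validation set.

\textbf{Step 1: what the learner sees.} Let $O_j$ consist of $S$ and the identities in the stream up to the end of block $j$. Let $\cH_j$ be the $\sigma$-field generated by
\begin{itemize}
\item all sampled labels and identities, and the learner's random seed;
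\item the full keys of the identities in $O_j$; and
\item all $\kappa_{ij'}$, $v_{ij'}$ and $\nu_{j'}$ with $j'<j$.
\end{itemize}
These form a filtration, and $\cA_j$ is $\cH_j$-measurable. Given $\cH_j$, the entries $\theta_{ij}$ with $i\notin O_j\cup\cA_j$ are uniform and independent of $(\nu_j,(v_{ij})_{i\in[N]})$. Given these entries as well, $\bar w_j$ is a function of $(v_{ij})_{i\in O_j\setminus\cA_j}$ alone. Earlier stream identities are retired, so $O_j\setminus\cA_j$ is the disjoint union of $S\setminus\cA_j$ and a set $X_j$ of at most $\tau$ identities.

For a stream-blind learner, the same statements hold with $O_j=S$ and $X_j=\emptyset$.

\textbf{Step 2: a good head produces large scores.} Keep the conditioning of Step 1, fix a coordinate $e$, and also condition on the other coordinates of $\nu_j$. Let $\chi(u)=\E[\bar w_j[e]\mid\nu_j[e]=u]$, which is a polynomial in $u$. Differentiating the likelihood gives
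\[
(1-u^2)\chi'(u)=\E\Big[\bar w_j[e]\sum_{i\in O_j\setminus\cA_j}(v_{ij}[e]-u)\ \Big|\ \nu_j[e]=u\Big].
\]
Integration by parts gives $\int_{-b}^bu\chi(u)\,du=\frac12\int_{-b}^b(b^2-u^2)\chi'(u)\,du$. Summing over $e$,
\begin{equation}\label{eq:fp}
\E\langle\bar w_j,\nu_j\rangle=\frac{b^2}2\,\E\Big[\sum_{i\in S}Z_{ij}+\sum_{i\in X_j}Z_{ij}\Big].
\end{equation}

\textbf{Step 3: the available score is limited.} Since $\|\bar w_j\|\le1$,
\begin{equation}\label{eq:fresh}
\E\sum_{i\in X_j}Z_{ij}\le\E\Big\|\sum_{i\in X_j}(v_{ij}-\nu_j)\Big\|\le\sqrt{\tau d}.
\end{equation}
The retirement rule gives $\sum_jZ_{ij}\le4\sqrt k+\max_j|Z_{ij}|$ for every $i$. Let $Y_j$ be the matrix with rows $v_{ij}-\nu_j$ for $i\in S$. Then $\sum_{i\in S}Z_{ij}^2\le\|Y_j\|_{\rm op}^2$. Given $S$ and $\nu_j$, this matrix has at most $2n$ rows, $d$ columns, and independent centered entries bounded by $2$. Such a matrix satisfies $\E\|Y_j\|_{\rm op}^2\le C(n+d)$ \cite[Theorem 4.4.5]{ver18}. By Cauchy--Schwarz,
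\begin{equation}\label{eq:stored}
\E\sum_j\sum_{i\in S}Z_{ij}\le8n\sqrt k+\sqrt{2n\cdot Ck(n+d)}\le\frac{Ck\sqrt d}{\mu}.
\end{equation}
The last step uses $1/\mu=\max\{n/\sqrt{kd},\sqrt{n/k}\}$.

\textbf{Step 4: few identities are retired.} Consider an identity that appears in neither the validation set nor the stream. By Step 1, its scores are martingale differences with conditional variance at most $\|\bar w_j\|^2\le1$. By the $L^2$ maximal inequality, it is retired with probability at most $1/16$. So $\rho_j=1-|\cA_j|/N$ satisfies $\E(1-\rho_j)\le1/16+(2n+T)/N$.

\textbf{Step 5: the regret.} In block $j$ the risk is $1-\langle w,\bar v_j\rangle$, where $\bar v_j=(N\sqrt d)^{-1}\sum_{i\notin\cA_j}v_{ij}$. The average regret in the block is therefore $\|\bar v_j\|-\langle\bar w_j,\bar v_j\rangle$. We have
\[
\E\big\|\bar v_j-\rho_j\nu_j/\sqrt d\big\|\le N^{-1/2},\qquad
0\le\|\nu_j\|-\langle\bar w_j,\nu_j\rangle\le2b\sqrt d,\qquad
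\E\|\nu_j\|\ge\frac{\E\|\nu_j\|_1}{\sqrt d}=\frac{b\sqrt d}2.
\]
Combining these with Step 4 and \eqref{eq:fp}--\eqref{eq:stored}, as $N\to\infty$,
\[
\Reg\ge\frac b2-\frac b8-\frac1{k\sqrt d}\sum_j\E\langle\bar w_j,\nu_j\rangle-o(1)
\ge\frac{3b}8-\frac{b^2}2\Big(\sqrt\tau+\frac C\mu\Big)-o(1).
\]
The $o(1)$ term does not depend on the learner. Take $b=c\min\{\tau^{-1/2},\mu\}$ with $c$ small, and then take $N$ large. This gives $\Reg\ge b/8$. For a stream-blind learner the term $\sqrt\tau$ is absent, and we take $b=c\min\{1,\mu\}$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Tracking and Two Refitting Strategies}

\begin{lemma}\label{lem:track}
Under Assumption~\ref{as:conf}, if $V_T\le V$, there is a tracker that uses $n$ records of its own and has $\cE\le C_{K,\sigma}\big(n^{-1/2}+T^{-1/2}+(V/T)^{1/3}\big)$.
\end{lemma}
\begin{proof}
Let $\hat\bC$ be the empirical confusion matrix, and let $e$ be the largest norm of a column of $\hat\bC-\bC$. Then $\E e\le\sqrt{K/n}$. Put $D=D(V)$ and choose $\hat q_1$ arbitrarily. For $t\ge2$, let $\bar f_t$ and $\bar q_t$ be the averages of $f_0(x_{t'})$ and $q_{t'}$ over the previous $\min(D,t-1)$ rounds. Let $\hat q_t$ minimize $\|\hat\bC q-\bar f_t\|$ over the simplex. Then
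\[
\sigma\|\hat q_t-\bar q_t\|\le2e+2\|\hat\bC\bar q_t-\bar f_t\|\le4e+2\|\bC\bar q_t-\bar f_t\| .
\]
The last norm has mean at most $\min(D,t-1)^{-1/2}$. Also $\sum_{t\ge2}\|\bar q_t-q_t\|_1\le DV$. Sum over $t$ and use \eqref{eq:D}.
\end{proof}

We use the standard bound for averaged projected stochastic gradient descent (SGD) on a convex function over $\cW$. Start at $0$ and take $I$ steps of size $1/(G\sqrt I)$, using gradient estimates with second moment at most $G^2$. Suppose that the conditional mean of each estimate differs from a subgradient by a vector of expected norm at most $\varepsilon$. Then the expected excess value is at most $G/\sqrt I+2\varepsilon$.

\begin{lemma}\label{lem:split}
Under Assumption~\ref{as:head}, if $k\le n$, then for any tracker there is a learner with $\Reg\le C\sqrt{k/n}+2\cE$.
\end{lemma}
\begin{proof}
Give each block $\lfloor n/k\rfloor$ records of its own. In round $t$ of block $j$, run one pass of SGD over those records on the loss $\sum_y\hat q_t(y)\ell(w;\phi_j(x^y),y)$. The records are independent of $(\phi_j,\hat q_t)$, so the expected excess risk under $\hat q_t$ is at most $\lfloor n/k\rfloor^{-1/2}$. Passing from $\hat q_t$ to $q_t$ costs at most $2\|\hat q_t-q_t\|_1$.
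\end{proof}

\begin{lemma}\label{lem:refit}
Under Assumption~\ref{as:head}, if $dk\le n^2$, then for any tracker there is a learner with
\[
\Reg\le C\Big(\frac1{\sqrt n}+\frac{\sqrt{dk}}n\Big)\log^3n+4\cE+\frac{4\tau V_T}T .
\]
\end{lemma}
\begin{proof}
We may assume that $n$ exceeds any fixed constant. Handle the first block by Lemma~\ref{lem:split} with half of the records. It contributes at most $C/\sqrt n+2\cE$. Give the other half to a validator with $M=0$, $Q=kI$, $I=dn$ and $\alpha=C\log^{5/2}n/\sqrt n$. Since $Q\le n^3$, condition \eqref{eq:cond} holds and $s\le C\sqrt{kI}\log^2n/n$.

For $j\ge2$, let $\tilde q_j$ be the average of $\hat q_t$ over block $j-1$. We run $I$ steps of SGD on the risk with features $\phi_j$ and marginal $\tilde q_j$, and use the result throughout block $j$. At an iterate $w$, put $\Gamma(z)=\sum_y\tilde q_j(y)\nabla\ell(w;\phi_j(x^y),y)$. Draw a standard Gaussian vector $\xi$, and request a numerical reply to $h=\clip(\langle\xi,\Gamma\rangle/r)$. The gradient estimate is $r(\hat h+\zeta)\xi$. Its second moment is at most $G^2=r^2d(4+s^2)$.

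Put $e=\hat h-\langle\xi,P\Gamma\rangle/r$. The conditional mean of the estimate is $P\Gamma+r\,\E[e\xi\mid\text{past}]$. Testing against unit vectors and using Cauchy--Schwarz gives $\|\E[e\xi\mid\text{past}]\|\le\E[e^2\mid\text{past}]^{1/2}$. Proposition~\ref{prop:val} and \eqref{eq:tail} give $(\E e^2)^{1/2}\le\alpha+C/\sqrt n$. So the expected excess risk under $\tilde q_j$ is at most
\[
r\sqrt{d(4+s^2)/I}+Cr\alpha\le C\big(n^{-1/2}+\sqrt{dk}/n\big)\log^3n .
\]
For $t$ in block $j$, the distance $\|\tilde q_j-q_t\|_1$ is at most the average tracking error in block $j-1$ plus the variation over blocks $j-1$ and $j$. These distances have expected sum at most $T\cE+2\tau V_T$, and passing to $q_t$ costs twice that.
\end{proof}

\subsection{The Upper Bound}

Since $\Reg\le2$, we may assume that $n$ exceeds any fixed constant. Give half of the records to the tracker of Lemma~\ref{lem:track}, and use the other half as follows.

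If $\tau^{-1/2}\le\max\{4\mu,(V/T)^{1/3}\}$, run AST. Theorem~\ref{thm:regret} gives the bound.

Otherwise $\mu<\tau^{-1/2}/4\le1/4$. Also $(V/T)^{2/3}<1/\tau$, so $\tau V/T\le(V/T)^{1/3}$. If $d\ge n$, then $\mu=\sqrt{k/n}$ and Lemma~\ref{lem:split} gives the bound. If $d<n$, then $\mu=\sqrt{dk}/n$ and Lemma~\ref{lem:refit} gives it. In both cases $\mu<1/4$ ensures that the hypothesis of the lemma holds with half of the records.

\subsection{The Lower Bound}

It suffices to treat two classes. Further classes can be placed on atoms of their own, recognized by $f_0$ and absent from the stream. Theorem~\ref{thm:lower} gives the last term of $\Psi$. The other terms follow from standard two-point arguments with frozen features, as in \cite{bgz15,baby23}. We again use the hinge loss on the unit ball. Let $e_1$ be the first basis vector.

\textbf{The term $n^{-1/2}$.} Let $x=(x',x'')\in\{\pm1\}^2$ and $P_y(x)=\frac14\big(1+y(x'/2+\iota bx'')\big)$, where $\iota$ is a hidden uniform sign and $b=c/\sqrt n$. Let $f_0$ predict the class $x'$, so that $\bC$ has singular values $1$ and $1/2$. Take uniform marginals and $\phi(x)=x''e_1$. The stream is uniform for both signs, and the excess risk is $b(1-\iota w[1])$. The two laws of the validation set have Kullback--Leibler divergence at most $Cnb^2$. For small $c$, Pinsker's inequality gives $\E[\iota w_t[1]]\le1/2$. Hence $\Reg\ge b/2$.

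\textbf{The terms $T^{-1/2}+(V/T)^{1/3}$.} Let $P_y(x')=\frac12(1+yx'/2)$, keep $f_0$, and take $\phi\equiv e_1$. Put $D=D(V)$ and $b=cD^{-1/2}$. Cut the horizon into $\lceil T/D\rceil$ pieces of length at most $D$. On each piece set $q_t(+1)=(1+\iota b)/2$, with an independent uniform sign $\iota$. The variation is $0$ if $D=T$, and otherwise it is at most $2bT/D\le V$. The excess risk is again $b(1-\iota w[1])$. Only the observations in the current piece depend on its sign, and their two laws have divergence at most $CDb^2$. So $\Reg\ge b/2$ for small $c$, and \eqref{eq:D} gives the claimed terms.

The largest of the three lower bounds is at least $c\Psi$. \qed

\end{document}
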